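# WHEN IS EXPONENTIAL TWISTING THE BEST SIMULATION PROCESS FOR I.I.D. SUMS?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study importance sampling for the probability $P_n$ that the mean of $n$ i.i.d. light-tailed vectors in $\mathbf R^d$ falls in a convex set with a dominating point. A *simulation scheme* is one law for the whole input sequence, used for every $n$, and $L_n$ is the number of runs it needs for a given relative precision. The exponential twist is known to be the only i.i.d. scheme with subexponential $L_n$. We ask whether it is still the best scheme when every law on sequences may compete.

The answer is decided by an explicit series, computed from the shape of the set near its dominating point. If the series diverges, every other scheme needs more runs than the twist for infinitely many $n$, and every other stationary ergodic scheme loses an unbounded factor. This is always the case for $d\le2$, and for $C^2$ boundaries in any dimension. If the series converges, as it does at a corner with three strictly active constraints, a single scheme needs fewer runs than the twist for every $n$, by a factor tending to infinity. We also characterize, up to constant factors, the bounds on the whole sequence $\{L_n\}$ that one scheme can meet.

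## 1. INTRODUCTION

In importance sampling one draws the inputs of a system from a convenient law and corrects each outcome by a likelihood ratio. The usual figure of merit is the number of runs $L_n$ needed to estimate a probability $P_n$ to a prescribed relative precision. In the classical large deviations setting, $n$ is the number of inputs, or *horizon*. The candidate laws, such as i.i.d. sequences and Markov chains, are processes specified without reference to $n$. One batch of runs then yields a whole table of the $P_n$, and the runs can be continued if a larger $n$ is wanted later.

Sadowsky and Bucklew (1989) showed that the exponential twist at the dominating point is the only i.i.d. scheme with subexponential $L_n$. They noted that it has $L_n$ of order $\sqrt n$ for threshold crossings, and that Markov chains supply no further efficient schemes; see Bucklew, Ney and Sadowsky (1990). They proposed to rank efficient schemes by their subexponential behavior, but their class contained only one. Later work, including Dupuis and Wang (2004) and Guyader and Touchette (2020), treats more general changes of measure on the exponential scale. Blanchet, Leder and Glynn (2009) obtained bounded $L_n$ for sufficiently regular convex sets by designing a different law for each horizon. Beh and Morio (2026) characterize the best single density for finitely many expectations. To our knowledge, it has not been asked how the twist ranks among *all* processes that serve every horizon at once.

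We answer this question for i.i.d. inputs and convex sets, under conditions (i)–(iii) below. No smoothness or lattice condition is needed. Theorem 1 describes, up to constants, everything that a scheme can achieve. Theorems 2 and 3 give the dichotomy: the twist is uniquely optimal if the series (13) diverges, and it can be improved at all horizons simultaneously if the series converges. For a threshold crossing, it is the only stationary ergodic process with $L_n=O(\sqrt n)$. At a corner with $k\ge3$ strictly active constraints it needs order $n^{k/2}$ runs, a stationary ergodic process needs only $O(n\log^2n)$, and no process achieves $O(n\log n)$.

The change at three dimensions recalls Stein's phenomenon, which Brown (1971) explained by relating admissibility to recurrence. That analogy guided this work. Our use of kernels, second moments and capacities is borrowed from the potential theory of random walks, as in Itô and McKean (1960), Lamperti (1963), and Benjamini, Pemantle and Peres (1995). Each theorem is stated after the argument that proves it.

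## 2. IMPORTANCE SAMPLING WITH A SINGLE PROCESS

Let $X_1,X_2,\dots$ be i.i.d. with law $p$, let $g$ take values in $\mathbf R^d$, and put $\Lambda(\alpha)=\log\int e^{\alpha\cdot g}\,dp$. Let $P_n$ be the probability that $n^{-1}\sum_{k\le n}g(X_k)\in E$. We assume throughout:

(i) $E$ is closed and convex, with nonempty interior.

(ii) $g(X_1)$ is not concentrated on an affine hyperplane.

(iii) $E$ has a dominating point $\gamma\in E$. That is, for some $\alpha\ne0$, $\Lambda$ is finite near $\alpha$, $\nabla\Lambda(\alpha)=\gamma$, and $\alpha\cdot(t-\gamma)\ge0$ for all $t\in E$.

The *twist* $\mu$ is the law of an i.i.d. sequence with marginal
$$q(dx)=\exp(\alpha\cdot g(x)-\Lambda(\alpha))\,p(dx).\tag{1}$$
The symbol $\mathbb E$ always denotes expectation under $\mu$, and $\mathcal F_n=\sigma(X_1,\dots,X_n)$. Under $\mu$, the walk $S_n=\sum_{k\le n}(g(X_k)-\gamma)$ has mean zero, nonsingular covariance and moments of all orders. With $E_0=E-\gamma$ and $I=\alpha\cdot\gamma-\Lambda(\alpha)$,
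$$P_n=e^{-nI}\,\mathbb Ef_n,\qquad f_n=e^{-\alpha\cdot S_n}1\{S_n\in nE_0\}\in[0,1].\tag{2}$$
We estimate $P_n$ only for $n\in N=\{n:P_n>0\}$. Section 3.2 shows that $N$ contains all large $n$. For $n\in N$ the variable $f_n$ is not constant, since it vanishes when $\alpha\cdot S_n<0$.

**Definition:** A *scheme* is any probability law $Q$ for the infinite sequence $(X_1,X_2,\dots)$.

Let $Z_n$ be the density, with respect to $\mu$ on $\mathcal F_n$, of the absolutely continuous part of the restriction of $Q$ to $\mathcal F_n$. Define $Z_\infty$ likewise for the whole sequence, and set $Z_0=1$. For $\mathcal F_n$-measurable $\xi\ge0$,
$$\mathbb E[\xi Z_n]\le\int\xi\,dQ.\tag{3}$$
Martingale convergence for the densities relative to $(\mu+Q)/2$ shows that $Z_n\to Z_\infty<\infty$, $\mu$-almost surely.

A run from $Q$ returns the indicator of the event times the likelihood ratio of the first $n$ inputs. Its second moment is $\eta_n(Q)=e^{-2nI}\mathbb E[f_n^2/Z_n]$, where $0/0=0$. If $Q$ misses part of the event, the estimator is biased and this formula assigns the value $\infty$. Ignoring rounding, relative precision $\varepsilon$ takes
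$$L_n(Q)=\varepsilon^{-2}\big(\eta_n(Q)/P_n^2-1\big)$$
runs. We compare $Q$ with the twist through
$$R_n(Q)=\frac{\eta_n(Q)}{\eta_n(\mu)}=\mathbb E\Big[\frac{\nu_n}{Z_n}\Big],\qquad \nu_n=\frac{f_n^2}{\mathbb Ef_n^2}.\tag{4}$$
The ratio of the numbers of runs is
$$\frac{L_n(Q)}{L_n(\mu)}=R_n(Q)+\frac{R_n(Q)-1}{\varepsilon^2L_n(\mu)}.\tag{5}$$

Finally, put
$$\rho(Q)=\mathbb E[1/Z_\infty],\tag{6}$$
which is one plus the $\chi^2$-divergence of $\mu$ from $Q$. By Jensen's inequality $\rho(Q)\ge1$, with equality only for $Q=\mu$. Distinct stationary ergodic laws are mutually singular, so $\rho(Q)=\infty$ for every stationary ergodic $Q\ne\mu$.

Below, $c$ and $C$ are positive constants that may change from line to line. Unless noted otherwise, they depend only on $p$, $g$ and $E$. We write $a\asymp b$ for $cb\le a\le Cb$.

## 3. I.I.D. SUMS IN A CONVEX SET

### 3.1 The Shape of the Important Region

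For $u\ge1$ define
$$K_n(u)=\{x\in nE_0:\ \alpha\cdot x\le u,\ |x|\le u\sqrt n\},\qquad K_n=K_n(1).\tag{7}$$
These are convex bodies containing $0$. Since $E_0$ is convex and contains $0$, we have $K_n(u)\subset uK_n$, and $K_n\subset K_m\subset(m/n)K_n$ for $n\le m$.

Let $z_n+B_n$ be the ellipsoid of largest volume in $K_n$, with $B_n$ centered at $0$. The theorem of John (1948) states that $K_n\subset z_n+dB_n$. As $0\in K_n$,
$$z_n+B_n\subset K_n\subset2dB_n.\tag{8}$$
Let $a_1(n)\le\dots\le a_d(n)$ be the semi-axes of $B_n$, and let $\|\cdot\|_n$ be the norm with unit ball $B_n$.

Taking difference sets in the inclusions above gives $B_n\subset dB_m$ and $B_m\subset d(m/n)B_n$ for $n\le m$. Nested centered ellipsoids have ordered semi-axes, and $K_n$ lies in a slab of width $1/|\alpha|$. Hence
$$\begin{gathered}a_1(n)\asymp1,\qquad a_d(n)\le\sqrt n,\qquad \|x\|_m\le d\|x\|_n\quad(n\le m),\\ a_i(n)\asymp a_i(m)\quad(n\le m\le2n).\end{gathered}\tag{9}$$

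Set $v_m(s)=\prod_i\min(1,a_i(m)/\sqrt s)$, with $v_m(0)=1$, and abbreviate $v_m=v_m(m)$. For $n\le m$ define
$$G(n,m)=\frac{v_m(m-n)}{v_m},\qquad D(m)=\sum_{n=1}^mG(n,m).\tag{10}$$
Informally, $G(n,m)$ is the factor by which a visit to $K_n$ at time $n$ raises the chance of a visit to $K_m$ at time $m$. From the definition,
$$1\le G(n,m)\le\big(m/(m-n)\big)^{d/2},\tag{11}$$
so $D(m)\ge m$. By (9) and the monotonicity of $v_m(\cdot)$,
$$D(m)\asymp D(n)\asymp\sum_{k=n}^{2n}G(n,k)\qquad(n\le m\le2n).\tag{12}$$

We now evaluate $D(n)$. If $d<3$, put $a_i(n)=\sqrt n$ for $d<i\le3$; this does not change $v_n(s)$ for $s\le n$. We have $v_nD(n)\asymp\int_0^nv_n(s)\,ds$. The range $s\le a_2^2$ contributes between $a_1a_2$ and $2a_1a_2$ to the integral. The range $a_2^2\le s\le a_3^2$ contributes $2a_1a_2\log(a_3/a_2)$, and the rest contributes at most $2a_1a_2$. Therefore $1/D(n)$ has the same order as the $n$th term of the series
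$$\sum_{n\ge1}\ \frac{1}{n\,[\,1+\log(a_3(n)/a_2(n))\,]}\ \prod_{i=3}^d\frac{a_i(n)}{\sqrt n},\tag{13}$$
in which an empty product equals $1$.

### 3.2 Large Deviations Estimates

We need local estimates that are uniform in the shape of $B_m$. The method is standard Fourier smoothing, as in Esseen (1966).

Let $\varphi$ be the characteristic function of $S_1$, and choose $t_0>0$ so that $|\varphi(t)|\le e^{-c|t|^2}$ for $|t|\le t_0$. Put $t_1=t_0\min(1,\inf_ma_1(m))$. Fix a Schwartz function $\chi\ge0$ with $\chi\ge1$ on the unit ball and with Fourier transform supported in $|t|\le t_1$. A rescaled square of a real band-limited function will do. If $M$ is the positive definite matrix mapping the unit ball onto $B_m$, then
$$\mu(\|S_j-y\|_m\le1)\le\mathbb E\chi(M^{-1}(S_j-y))\le C\int_{|t|\le t_1}e^{-cj|M^{-1}t|^2}dt\le Cv_m(j).$$
Covering $uB_m$ by $Cu^d$ translates of $B_m$, we obtain
$$\sup_y\ \mu(\|S_j-y\|_m\le u)\le Cu^dv_m(j)\qquad(u\ge1,\ j\ge0).\tag{14}$$

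For a lower bound, choose $r_0$ so large that $\psi(x)=(r_0^2-|x|^2)\chi(x)$ has positive integral. The transform of $\psi$ is supported in $|t|\le t_0$, and $\psi(x)\le C\,1\{|x|\le r_0\}$. Fourier inversion and dominated convergence give
$$j^{d/2}\,\mathbb E\psi(S_j-y)=\mathfrak n(y/\sqrt j)\int\psi+o(1)$$
uniformly in $y$, where $\mathfrak n$ is the centered normal density with the covariance of $S_1$. So for each $b\ge1$ there are $c_b>0$ and $j_b$ such that $\mu(|S_j-y|\le r_0)\ge c_bj^{-d/2}$ whenever $|y|\le b\sqrt j$ and $j\ge j_b$. Integrating over a Borel set $J\subset\{|y|\le b\sqrt j\}$ and adjusting $c_b$ gives
$$\mu(\operatorname{dist}(S_j,J)\le r_0)\ge c_b\operatorname{vol}(J)\,j^{-d/2}\qquad(j\ge j_b).\tag{15}$$

Now put $H_m(x)=(1+\|x\|_m^2)^{-d}$. Then
$$\mathbb EH_m(S_j)\asymp v_m(j)\qquad(m\ge1,\ j\ge0).\tag{16}$$
The upper bound follows by summing (14) over dyadic $u$. For the lower bound, apply (15) with $b=1$ to the ellipsoid $J\subset B_m$ with semi-axes $\min(a_i(m),\sqrt j)$. Within distance $r_0$ of $J$ we have $H_m\ge c$, because $\|x\|_m\le C|x|$. The same inequality handles $j<j_1$.

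We turn to $f_n$. Some dilate of $E_0$ contains a ball of radius $2r_0$, with center $w$ say. This ball lies in $K_n(b)$ for a fixed $b$ and all large $n$. By convexity, $K_n(b)$ then contains the $r_0$-neighborhood of $J=(w+z_n+B_n)/2$. Since $f_n\ge e^{-b}$ when $S_n\in K_n(b)$, (15) gives $\mathbb Ef_n^2\ge cv_n$ for large $n$. After decreasing $c$, this holds for all $n\in N$.

For an upper bound, let $U=\max(1,\alpha\cdot S_n,|S_n|/\sqrt n)$. If $f_n>0$, then $\|S_n\|_n\le2dU$ by (8). In particular, $\mathbb E[f_n;U=1]\le Cv_n$ by (14).

On the event $\{u<U\le2u\}$, where $u\ge1$, either $f_n\le e^{-u}$ or one of the two halves of the sum $S_n$ has length greater than $u\sqrt n/2$. For every $k$, the latter has probability at most $C_ku^{-2k}$, because $\mathbb E|S_j|^{2k}\le C_kj^k$. Condition on that half and apply (14) to the other half. This gives
$$\mathbb E[f_n;\,u<U\le2u]\le C_ku^{d-2k}v_n.$$
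Taking $k=2d$ and summing over dyadic $u$, we get $\mathbb E[f_n/H_n(S_n)]\le C\,\mathbb E[f_nU^{2d}]\le Cv_n$. Since $f_n^2\le f_n$, we have shown that for $n\in N$,
$$\mathbb Ef_n\asymp\mathbb Ef_n^2\asymp v_n,\qquad \mathbb E[\nu_n/H_n(S_n)]\le C.\tag{17}$$
Thus $P_n\asymp v_ne^{-nI}$, in agreement with the bounds of Ney (1983), and
$$1+\varepsilon^2L_n(Q)\asymp R_n(Q)/v_n.\tag{18}$$
Since $v_n\le C/\sqrt n$, it follows that $L_n(\mu)\to\infty$.

Last, let $\nu_n^u=\nu_n1\{\|S_n\|_n\le u\}$ for $u\ge1$. Apply (14) to $S_m-S_n$ and use $\nu_m\le C/v_m$. This gives $\mathbb E[\nu_m^u\mid\mathcal F_n]\le Cu^dG(n,m)$. Together with (17), it yields
$$\mathbb E\nu_n^u\ge1-Cu^{-2d},\qquad\mathbb E[\nu_n^u\nu_m^u]\le Cu^dG(n,m)\quad(n\le m).\tag{19}$$

### 3.3 What a Single Scheme Can Achieve

For a probability vector $\pi$ on $\{1,2,\dots,\infty\}$, define
$$G\pi(n)=\pi_\infty+\sum_{n\le m<\infty}\pi_mG(n,m).$$
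We first build a scheme whose gain over the twist is at least of order $G\pi(n)$.

Let $\mu_m$ be the law on words of length $m$ with density $H_m(S_m)/\mathbb EH_m(S_m)$ relative to the twist. It is exchangeable. Suppose that $\pi_\infty=0$. Form a block by choosing $m$ with probability proportional to $\pi_m/m$, drawing a word from $\mu_m$, and writing that word twice. Concatenate independent blocks, and let $Q_\pi$ be the stationary version of this process. Thus the first block has index $m$ with probability $\pi_m$, and time $1$ falls at a uniform position in it.

A stationary process made of i.i.d. blocks of finite mean length is ergodic, being a factor of a tower over a Bernoulli shift. When $\pi_\infty>0$, let $Q_\pi$ follow $\mu$ with probability $\pi_\infty$, and otherwise follow the construction for $\pi$ conditioned to be finite.

With probability $\pi_m/2$, time $1$ lies in the first copy of a word of length $m$. Then $(X_1,\dots,X_m)$ is a cyclic rotation of that word, so it has law $\mu_m$. Hence
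$$Z_n\ge\pi_\infty+\frac12\sum_{n\le m<\infty}\pi_m\frac{\mathbb E[H_m(S_m)\mid\mathcal F_n]}{\mathbb EH_m(S_m)}.$$
The inequality $1+\|x+y\|^2\le2(1+\|x\|^2)(1+\|y\|^2)$ and (9) give
$$H_m(S_m)\ge cH_n(S_n)H_m(S_m-S_n).$$
By (16), $Z_n\ge cH_n(S_n)\,G\pi(n)$. Substituting in (4) and using (17), we find
$$R_n(Q_\pi)\le C/G\pi(n).\tag{20}$$

Next we show that no scheme does essentially better than this family.

**Definition:** A nonnegative sequence $\lambda$ with finite support in $N$ is *feasible* if $\sum_{n\le m}\lambda_nG(n,m)\le1$ for every $m$ in its support. Its *mass* is $|\lambda|=\sum\lambda_n$.

Let $\lambda$ be feasible and let $Q$ be any scheme. Fix $u$ so that $\mathbb E\nu_n^u\ge3/4$ for all $n\in N$, and put $W_m=\sum_{n\le m}\lambda_n\nu_n^u$. By (19), there is a constant $C_1$ such that $\mathbb E[\nu_m^uW_m]\le C_1$ for $m$ in the support of $\lambda$. By Markov's inequality,
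$$\xi_m=\nu_m^u\,1\{W_m\le4C_1\}\quad\text{satisfies}\quad\mathbb E\xi_m\ge\tfrac12.$$
Since $W_m$ is nondecreasing, $\sum_m\lambda_m\xi_m\le4C_1$ on every path. Integrating under $Q$ and using (3) gives $\sum_m\lambda_m\mathbb E[\xi_mZ_m]\le4C_1$. If $R_m(Q)<\infty$, the Cauchy–Schwarz inequality gives
$$\tfrac14\le\mathbb E[\xi_mZ_m]\,\mathbb E[\xi_m/Z_m]\le\mathbb E[\xi_mZ_m]\,R_m(Q).$$
Therefore
$$\sum_m\frac{\lambda_m}{R_m(Q)}\le16C_1\qquad\text{for every scheme $Q$ and every feasible }\lambda.\tag{21}$$

Fix $k$, and maximize the left side of (21) over $\lambda\ge0$ on $N\cap[1,k]$, subject to $\sum_{n\le m}\lambda_nG(n,m)\le1$ for all $m\le k$. The value is at most $16C_1$. Linear programming duality then gives a probability vector $\pi^{(k)}$ with
$$16C_1\,G\pi^{(k)}(n)\ge1/R_n(Q)\qquad(n\in N,\ n\le k).$$
Let $\pi$ be a weak limit point of the $\pi^{(k)}$ on the compact space $\{1,2,\dots,\infty\}$. By (11), $G(n,m)\to1$ as $m\to\infty$, so the inequality passes to $\pi$. This completes the proof of our first theorem.

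**Theorem 1:** Assume (i)–(iii). For every probability vector $\pi$, the stationary scheme $Q_\pi$ satisfies $R_n(Q_\pi)\le C/G\pi(n)$ for all $n\in N$, and it is ergodic if $\pi_\infty=0$. Conversely, for every scheme $Q$ there is a $\pi$ such that $R_n(Q)\ge c/G\pi(n)$ for all $n\in N$. The constants depend only on $p$, $g$ and $E$.

In particular, insisting on stationarity costs at most a constant factor in the second moment.

### 3.4 When the Twist Is Optimal

The unspecified constant in Theorem 1 leaves room for a scheme that beats the twist by a fixed factor. We exclude this, when (13) diverges, by using the symmetry of $f_n$ in the inputs.

Suppose that for every $j$ there is a feasible $\lambda^{(j)}$, supported in $[j,\infty)$, whose mass is at least some fixed $c_0>0$. We claim that every scheme satisfies
$$\liminf_{j\to\infty}\ \max\{R_n(Q):\lambda_n^{(j)}>0\}\ \ge\ \rho(Q).\tag{22}$$

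To prove this, fix $u$ and put $Y_j=\sum_n\lambda_n^{(j)}\nu_n^u/|\lambda^{(j)}|$. By (19) and feasibility,
$$\mathbb EY_j\ge1-Cu^{-2d},\qquad\mathbb EY_j^2\le Cu^d/c_0.$$
Fix $k$ and let $h=\min(k,\inf_{n\ge k}1/Z_n)$. For $j\ge k$, the maximum in (22) is at least $\mathbb E[Y_jh]$, by (4).

Let $\mathcal S_j$ be the $\sigma$-field of events invariant under permutations of the first $j$ inputs. The variable $Y_j$ is a function of $S_j,S_{j+1},\dots$, so it is $\mathcal S_j$-measurable. The zero–one law of Hewitt and Savage (1955) states that $\bigcap_j\mathcal S_j$ is trivial under an i.i.d. law. Reverse martingale convergence therefore gives $\mathbb E[h\mid\mathcal S_j]\to\mathbb Eh$ in $L^2$. Since $Y_j$ is bounded in $L^2$,
$$\mathbb E[Y_jh]=\mathbb E\big[Y_j\,\mathbb E[h\mid\mathcal S_j]\big]=\mathbb EY_j\;\mathbb Eh+o(1).$$
The left side of (22) is thus at least $(1-Cu^{-2d})\,\mathbb Eh$. Let $u\to\infty$ and then $k\to\infty$. As $h$ increases to $1/Z_\infty$, (22) follows.

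It remains to find feasible sequences. For a finite set $J\subset N$, split the following sum at $n=m/2$, using (11) below that point and (12) above it:
$$\sum_{n\in J,\ n\le m}\frac{G(n,m)}{D(n)}\le2^{d/2}\sum_{n\in J}\frac1{D(n)}+C.\tag{23}$$
Suppose that $A\subset N$ has $\sum_{n\in A}1/D(n)=\infty$. Since $D\ge1$, each $A\cap[j,\infty)$ contains a finite set $J$ with $1\le\sum_{n\in J}1/D(n)\le2$. By (23), the sequence equal to $c/D(n)$ on $J$ is feasible, and its mass is at least $c$. So (22) gives $\limsup_{n\in A}R_n(Q)\ge\rho(Q)$. In view of (5), we have proved the following.

**Theorem 2:** Assume (i)–(iii). For every scheme $Q$ and every $r<\rho(Q)$,
$$\sum_{n\in N:\ R_n(Q)\le r}\frac1{D(n)}<\infty.$$
If the series (13) diverges, then
$$\limsup_{n\to\infty}\frac{L_n(Q)}{L_n(\mu)}\ge\rho(Q).$$
In that case the twist is the only scheme for which this upper limit is at most $1$, and the only stationary ergodic scheme for which it is finite.

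The last assertion is sharp. Given any $\omega_n\to\infty$, choose $\pi$ with $\pi_\infty=0$ so that $\pi_m$ and $\sum_{m\ge n}\pi_m$ are at least constant multiples of $m^{-2}$ and $1/\omega_n$, respectively. By (11) and (20), the stationary ergodic scheme $Q_\pi$ has $R_n=O(\omega_n)$. It differs from $\mu$: the first $m$ values of $g$ are immediately repeated with probability at least $\pi_m/(2m)$ under $Q_\pi$, and with exponentially small probability under $\mu$.

### 3.5 When the Twist Can Be Improved

Now suppose that (13) converges. By (23), the sequence $c/D(n)$ is feasible on every finite subset of $N$. Hence (21) gives
$$\sum_{n\in N}\frac1{D(n)R_n(Q)}\le C\qquad\text{for every scheme }Q.\tag{24}$$

Conversely, let $\omega_n>0$ be nondecreasing with $\sum\omega_n/D(n)<\infty$. Take $\pi_m$ proportional to $\omega_m/D(m)$, with $\pi_\infty=0$. By (12), $G\pi(n)$ is at least a constant multiple of $\omega_n$, so $R_n(Q_\pi)=O(1/\omega_n)$. Because $\sum1/D(n)$ converges, $\omega_n$ can be chosen to tend to infinity. Fix such a scheme $Q'$. The sequence $R_n(Q')$ is bounded and tends to zero.

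This scheme may be worse than the twist for small $n$. To repair that, we first show that the constant function $1$ is not in the closed convex hull of $\{\nu_n:n\in N\}$ in $L^1(\mu)$.

Suppose instead that finite convex combinations $Y_j=\sum_n\lambda_n^{(j)}\nu_n$ tend to $1$ in $L^1$. Let $\sigma_k$ exchange inputs $k$ and $k+1$. It preserves $\mu$, and it leaves $\nu_n$ unchanged for $n\ne k$. Thus, for $k\in N$,
$$\lambda_k^{(j)}\,\mathbb E|\nu_k-\nu_k\circ\sigma_k|=\mathbb E|Y_j-Y_j\circ\sigma_k|\le2\,\mathbb E|Y_j-1|\to0.$$
The expectation on the left is positive. Otherwise, resampling the last argument of $\nu_k$ would almost surely leave it unchanged. By symmetry the same would hold for every argument, and $\nu_k$ would be constant, which it is not.

So $\lambda_k^{(j)}\to0$ for each $k$, and therefore $\sum_n\lambda_n^{(j)}R_n(Q')\to0$. On the other hand, let $Z_n'$ be the densities of $Q'$, and put $h'=\inf_{n\ge0}1/Z_n'$. Since $Z_n'$ has a finite limit, $0<h'\le1$ almost surely. Hence
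$$\sum_n\lambda_n^{(j)}R_n(Q')\ge\mathbb E[Y_jh']\to\mathbb Eh'>0,$$
a contradiction.

The Hahn–Banach theorem now separates $1$ from the $\nu_n$. After centering and scaling, it provides a function $h$ and a number $\delta\in(0,1]$ with
$$|h|\le1,\qquad\mathbb Eh=0,\qquad\mathbb E[\nu_nh]\ge\delta\quad(n\in N).$$
Let $Q''$ have density $1+\delta h/4$ with respect to $\mu$. Its density on $\mathcal F_n$ is $1+\delta\,\mathbb E[h\mid\mathcal F_n]/4$. Using $1/(1+x)\le1-x+2x^2$ for $|x|\le1/2$, we get $R_n(Q'')\le1-\delta^2/8$ for all $n\in N$.

Finally, put $\theta=\delta^2/16$ and $Q=(1-\theta)Q''+\theta Q'$. By (4),
$$R_n(Q)\le\min\Big(\frac{1-2\theta}{1-\theta},\ \frac{R_n(Q')}{\theta}\Big).$$
By (5), $L_n(Q)/L_n(\mu)\le R_n(Q)$ whenever $R_n(Q)\le1$. We have established the other half of the dichotomy.

**Theorem 3:** Assume (i)–(iii), and suppose that the series (13) converges.

(a) There is a scheme $Q$ with
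$$\sup_{n\in N}\frac{L_n(Q)}{L_n(\mu)}<1\qquad\text{and}\qquad\lim_{n\to\infty}\frac{L_n(Q)}{L_n(\mu)}=0.$$

(b) Let $\omega_n>0$ be nondecreasing. A scheme with $R_n(Q)=O(1/\omega_n)$ exists if and only if $\sum\omega_n/D(n)<\infty$. It can then be taken stationary and ergodic.

### 3.6 Examples

To find the orders of the $a_i(n)$, it is enough to place $K_n$ between two boxes or cylinders of comparable dimensions.

*Low dimensions.* If $d\le2$, the terms of (13) are at least $c/(n\log n)$ for $n\ge2$. The twist is therefore uniquely optimal for every $E$ satisfying our assumptions.

*Smooth boundaries.* Suppose that $E$ contains a ball with $\gamma$ on its boundary, as happens for a half space or a $C^2$ boundary. Write $x=(x_1,x')$, with $\alpha$ along the first axis. For small $c$, the body $K_n$ contains the cylinder $\{c\le x_1\le2c,\ |x'|\le c\sqrt n\}$. Hence $a_i(n)\asymp\sqrt n$ for $i\ge2$, $D(n)\asymp n$, and $L_n(\mu)$ has order $\sqrt n$.

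The series diverges. Moreover, the exceptional horizons in Theorem 2 have summable reciprocals, so they have density zero. Thus, for every stationary ergodic $Q\ne\mu$ and every $r$, the bound $L_n(Q)\le r\sqrt n$ holds only on a set of density zero.

*Corners.* Let $E=\{t:t_i\ge\gamma_i,\ i\le k\}$, with the constraints strictly active in the sense that $\alpha_1,\dots,\alpha_k>0$. Then $k$ semi-axes have order $1$ and the others have order $\sqrt n$, so $L_n(\mu)$ has order $n^{k/2}$. The series diverges exactly when $k\le2$.

For $k\ge3$ we have $D(n)\asymp n^{k/2}$. By (18) and Theorem 3(b), a stationary ergodic scheme has $L_n=O(n\log^2n)$, whatever the value of $k$. By (24), no scheme has $L_n=O(n\log n)$.

For a concrete case, take the Laplacian detector of Sadowsky and Bucklew (1989), whose twisted density is proportional to $e^{-\max(1,|x|)}$. Run $k$ independent copies, and let $P_n$ be the probability that all of them err. For one or two detectors, no process improves on the twist at all large $n$. For three detectors, one process improves on it at every $n$.

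*Between a corner and a ball.* Let $d\ge3$, with $\alpha$ along the first axis. Suppose that near the origin $E_0=\{x_1\ge\Phi(|x'|)\}$, where $\Phi$ is convex and increasing and $\Phi(0)=0$. Then
$$a_i(n)\asymp\min\big(\sqrt n,\ n\Phi^{-1}(1/n)\big)\qquad(i\ge2,\ n\text{ large}).$$

For $\Phi(s)=s^\beta$ with $1<\beta<2$, the series converges although the boundary is $C^1$. The twist needs order $n^{1/2+(d-1)(1/\beta-1/2)}$ runs. In every dimension $d\ge3$, $O(n^{1/\beta}\log^2n)$ is attainable and $O(n^{1/\beta}\log n)$ is not.

For $\Phi(s)=s^2\log^\kappa(1/s)$ with $\kappa>0$, the terms of (13) have order $n^{-1}(\log n)^{-\kappa(d-2)/2}$. The twist is then optimal exactly when $\kappa(d-2)\le2$.

## 4. GENERALIZATIONS

One may need $P_n$ only for some horizons. For a finite set $A\subset N$, define
$$\operatorname{Cap}(A)=\min\Big\{\sum_{m\in A}y_m:\ y\ge0,\ \sum_{m\in A,\ m\ge n}y_mG(n,m)\ge1\ \text{ for all }n\in A\Big\}.$$
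By linear programming duality, some feasible $\lambda$ supported in $A$ has mass $\operatorname{Cap}(A)$. By (11), $\operatorname{Cap}(A)\le1$. Using this $\lambda$ in (21), and a normalized minimizer $y$ in (20), shows that the best value of $\max_{n\in A}R_n(Q)$ has order $\operatorname{Cap}(A)$.

For infinite $A$, put $A_j=A\cap[2^j,2^{j+1})$. Suppose first that $\sum_j\operatorname{Cap}(A_j)=\infty$. Then the sum diverges over the even indices or over the odd ones. Starting arbitrarily far out, add the feasible sequences of successive blocks of that parity until the total mass lies in $[1,2]$. Horizons in different blocks of the same parity differ by a factor of at least $2$. By (11), the sum becomes feasible after division by $1+2^{1+d/2}$, and (22) applies.

Suppose instead that the sum converges. Choose $\omega_j\uparrow\infty$ with $\sum\omega_j\operatorname{Cap}(A_j)<\infty$. Take $\pi$ proportional to $\sum_j\omega_jy^{(j)}$, where $y^{(j)}$ is a minimizer for $A_j$. Then (20) gives $R_n(Q_\pi)=O(1/\omega_j)$ for $n\in A_j$. The result is a test of Wiener's type.

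**Theorem 4:** Assume (i)–(iii), and let $A\subset N$ be nonempty.

(a) If $A$ is finite, then $\inf_Q\max_{n\in A}R_n(Q)\asymp\operatorname{Cap}(A)$, with constants independent of $A$.

(b) If $\sum_j\operatorname{Cap}(A_j)=\infty$, then $\limsup_{n\in A}R_n(Q)\ge\rho(Q)$ for every scheme $Q$.

(c) If $A$ is infinite and $\sum_j\operatorname{Cap}(A_j)<\infty$, then some stationary ergodic scheme has $R_n(Q)\to0$ along $A$.

For a threshold crossing on the line, $G(n,m)\asymp\sqrt{m/(1+m-n)}$. Taking $y_m=1/G(m,m)$ shows that the sum of capacities converges whenever $\sum_{n\in A}n^{-1/2}<\infty$, as it does for the cubes.

For the squares, the weights $\lambda_n=c\,2^{-j/2}$ on $A_j$ satisfy the dual constraints, because
$$\sum_{l\le k}(1+k^2-l^2)^{-1/2}\le1+\sum_{i=1}^k(ik)^{-1/2}\le3.$$
Hence $\operatorname{Cap}(A_j)\ge c$ for large $j$. A single process can therefore beat the twist by an unbounded factor along the cubes, but no other process can even match it at all large squares.

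Our comparisons count runs. We make no claim about the cost of generating $Q_\pi$ or of computing its weights, and the correction $Q''$ in Section 3.5 is not explicit. The lower bounds hold however much computation a scheme is allowed. The proofs use both the exchangeability of the inputs and the convexity of $E$, so Markov inputs and sets without a dominating point are not covered.

## REFERENCES

Beh, J. and Morio, J. (2026). Optimal importance sampling densities for estimating several expectations at once. arXiv:2611.20831.

Benjamini, I., Pemantle, R. and Peres, Y. (1995). Martin capacity for Markov chains. *Annals of Probability*, **23**, 1332–1346.

Blanchet, J. H., Leder, K. and Glynn, P. W. (2009). Efficient simulation of light-tailed sums: an old-folk song sung to a faster new tune. In *Monte Carlo and Quasi-Monte Carlo Methods 2008*, Springer, 227–248.

Brown, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Annals of Mathematical Statistics*, **42**, 855–903.

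Bucklew, J. A., Ney, P. and Sadowsky, J. S. (1990). Monte Carlo simulation and large deviations theory for uniformly recurrent Markov chains. *Journal of Applied Probability*, **27**, 44–59.

Dupuis, P. and Wang, H. (2004). Importance sampling, large deviations, and differential games. *Stochastics and Stochastics Reports*, **76**, 481–508.

Esseen, C. G. (1966). On the Kolmogorov–Rogozin inequality for the concentration function. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, **5**, 210–216.

Guyader, A. and Touchette, H. (2020). Efficient large deviation estimation based on importance sampling. *Journal of Statistical Physics*, **181**, 551–586.

Hewitt, E. and Savage, L. J. (1955). Symmetric measures on Cartesian products. *Transactions of the American Mathematical Society*, **80**, 470–501.

Itô, K. and McKean, H. P. (1960). Potentials and the random walk. *Illinois Journal of Mathematics*, **4**, 119–132.

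John, F. (1948). Extremum problems with inequalities as subsidiary conditions. In *Studies and Essays Presented to R. Courant*, Interscience, 187–204.

Lamperti, J. (1963). Wiener's test and Markov chains. *Journal of Mathematical Analysis and Applications*, **6**, 58–66.

Ney, P. (1983). Dominating points and the asymptotics of large deviations for random walk on $\mathbf R^d$. *Annals of Probability*, **11**, 158–167.

Sadowsky, J. S. and Bucklew, J. A. (1989). Large deviations theory techniques in Monte Carlo simulation. In *Proceedings of the 1989 Winter Simulation Conference*.
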